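\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\WW}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{Control Systems with Anticipating Time-varying Delay:\\ a Sharp Regularity Threshold for the State Equation\\ and a Maximum Principle for Drift Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Brownian stochastic differential equations whose delayed time $\tau(t)\le t$ is random and is assumed neither independent of the noise nor adapted. Suppose that $\tau'$ lies between two positive constants and has modulus of continuity $\mu$, and that the coefficients are smooth and bounded with bounded derivatives. If
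\[
\int_0^{1/2}\frac{\sqrt{\mu(h)}}{h\log^{1/4}(1/h)}\,dh<\infty ,
\]
then, outside a single null set, the equation has a unique solution in the class of controlled paths for all such delays at once. The stochastic integral is a limit of forward Riemann sums, and the solution is continuous in the delay. If the integral diverges, the forward sums of $\int W_{\tau(t)}dW_t$ diverge for some random delay of this class, and continuity fails for every equation whose diffusion depends nondegenerately on the delayed state at the initial point. For $\mu(h)\asymp\log^{-\beta}(1/h)$ the condition is $\beta>3/2$. Under the same condition we prove a maximum principle for drift controls with values in a compact convex set, for every joint law of delay and noise and every observation filtration. In a linear quadratic example, the worst-case value is finite exactly when the condition holds.
\end{abstract}

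\section{Introduction}

Let $W$ be an $m$-dimensional Brownian motion, and let $\tau$ be a random increasing $C^1$ function with $\tau(t)\le t$. We consider the state equation in $\R^d$
\begin{equation}\label{state}
\begin{cases}
dX_t=b\big(t,X_t,X_{\tau(t)},u_t,u_{\tau(t)}\big)dt+\sigma\big(X_t,X_{\tau(t)}\big)dW_t,& 0\le t\le1,\\
X_t=x_0\ \ (t\le 0),\qquad u_t=u^\circ\ \ (t<0),
\end{cases}
\end{equation}
and the cost function
\begin{equation}\label{cost}
J(u)=E\Big[\int_0^1f\big(t,X_t,X_{\tau(t)},u_t,u_{\tau(t)}\big)dt+g(X_1)\Big].
\end{equation}
Nothing is assumed about the joint law of $\tau$ and $W$. We call such a delay \emph{anticipating}. It occurs whenever the delay is selected with knowledge of the noise, for example when the worst delay of a given class is taken for each noise path.

For constant delays, maximum principles were obtained by {\O}ksendal and Sulem \cite{OS} and, through the anticipated backward stochastic differential equations (ABSDEs) of Peng and Yang \cite{PY}, by Chen and Wu \cite{CW}. Meng et al.\ \cite{MSWZ} treat nonconvex control domains. Our starting point is the work of Li and Han \cite{LH}, where $\tau$ is random, increasing and differentiable. The time change in their general backward equation need not be adapted, but their state equation requires $\tau$ to be independent of $W$. It\^o's theory also covers delays adapted to a filtration in which $W$ is a Brownian motion. For a general random delay, even the meaning of \eqref{state} has to be settled.

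Rough paths are a natural tool for this, as they are for anticipating initial conditions in Coutin, Friz and Victoir \cite{CFV}. Neuenkirch, Nourdin and Tindel \cite{NNT} solve rough equations with constant delays. Kwossek, Neuenkirch and Pr\"omel \cite{KNP} allow a variable delay once a suitable rough path is given, and construct stochastic lifts for constant delays. In these constructions the delay is fixed before the null set is chosen, so a random delay cannot be substituted. Rovira \cite{Ro} studies random H\"older delays for equations driven by fractional Brownian motion. Null sets are a real difficulty for Brownian noise: Mohammed \cite{Mo} showed that a linear delay equation may have no version that is continuous in the initial path.

In this paper we find the exact regularity of the delay under which independence can be dropped. Fix $r\ge0$, $\Lambda>1$ and a modulus $\mu$, that is, a continuous nondecreasing subadditive function with $\mu(0)=0$. Let
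\[
\T_\mu=\big\{\tau\in C^1[0,1]:\ -r\le\tau(t)\le t,\ \ \Lambda^{-1}\le\tau'\le\Lambda,\ \ |\tau'(t)-\tau'(s)|\le\mu(|t-s|)\big\}.
\]
This set is convex and compact in $C^1$, and on it the $C^1$ topology is the uniform one. It contains the constant delays $t-h$ with $0\le h\le r$ and the proportional delays $\lambda t$ with $\Lambda^{-1}\le\lambda\le1$. The decisive condition is
\begin{equation}\label{cond}
\int_0^{1/2}\frac{\sqrt{\mu(h)}}{h\log^{1/4}(1/h)}\,dh<\infty .
\end{equation}
For the bounded smooth coefficients specified in (H) below, we prove the following.
\begin{itemize}
\item If \eqref{cond} holds, then almost surely \eqref{state} is uniquely solvable among controlled paths for all $\tau\in\T_\mu$ and all controls, and the solution is continuous in $\tau$ (Theorem \ref{main}).
\item If \eqref{cond} fails, the forward sums of $\int W_\tau\,dW$ diverge for some $\T_\mu$-valued random delay. Moreover, the It\^o solutions have no version continuous in $\tau$ as soon as $(\sigma_y\sigma)(x_0,x_0)\ne0$ (Theorem \ref{sharp}).
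\item If \eqref{cond} holds, a maximum principle is valid for every $\T_\mu$-valued random delay and every observation filtration, the control set being compact and convex (Theorem \ref{mp}).
\end{itemize}
Thus H\"older continuity of $\tau'$ is enough, while continuity and even Dini continuity are not. For $\mu(h)\asymp\log^{-\beta}(1/h)$ the condition is $\beta>3/2$. Necessity refers to the class $\T_\mu$; one deterministic delay needs no regularity. Unlike \cite{LH}, we do not let the control enter the diffusion, and our adjoint process is defined by duality.

The exponent in \eqref{cond} comes from matching theory. The integral $\int W_\tau\,dW$ is a double Wiener integral over the region under the graph of $\tau$. Planar white noise indexed by such regions is continuous for graphs bounded in $C^\gamma$, $\gamma>1$, and unbounded for $\gamma=1$; see Dudley \cite{Du}. The borderline growth is described by the exponent $3/4$ of Shor \cite{Sh} and Leighton and Shor \cite{LS}. Our nets follow the ideas of Coffman and Shor \cite{CS} and of Talagrand's ellipsoid theorem \cite{Ta}. Our lower bound adapts the multiscale constructions of \cite{Sh,Ta} to the second Wiener chaos. We also use the controlled paths of Gubinelli \cite{Gu,FH}. Identifying rough integrals with forward sums is an idea of Perkowski and Pr\"omel \cite{PP}, and our moment bound plays the role of that of Cass, Litterer and Lyons \cite{CLL}. A maximum principle for rough equations without delay is due to Diehl, Friz and Gassiat \cite{DFG}.

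Section 2 solves the state equation under \eqref{cond}, and Section 3 shows that this condition is necessary. Section 4 contains the maximum principle. Section 5 treats a linear quadratic problem.

\section{Stochastic differential equation with anticipating delay}

We work on a complete probability space $(\Omega,\mathcal F,P)$. Let $U$ be a compact convex subset of a Euclidean space, with $u^\circ\in U$. We assume:

\medskip\noindent
\textbf{(H)} $\sigma\in C_b^3(\R^{2d};\R^{d\times m})$ and $g\in C_b^1$. The functions $b$ and $f$ are bounded, measurable in $t$, and $C^1$ in $(x,y,u,v)$ with bounded derivatives.
\medskip

Put
\[
\mu_k=\mu\big(2^{-2^k}\big),\qquad \Sigma(\mu)=\sum_{k\ge0}2^{3k/4}\mu_k^{1/2}.
\]
Splitting the integral at the points $2^{-2^k}$ shows that \eqref{cond} is equivalent to $\Sigma(\mu)<\infty$.

Fix $\alpha=4/9$. Paths other than controls are extended to negative times by their value at $0$. We write $Y_{s,t}=Y_t-Y_s$ and $\hat Y=(Y,Y\circ\tau)$. The $\gamma$-H\"older seminorm on $I$ of a path or of a two-parameter function is $\|\cdot\|_{\gamma;I}$, and $I=[0,1]$ is omitted. The set of dyadic intervals of length $2^{-n}$ in $[0,1]$ is $\mathcal D_n$.

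The pathwise integral is
\begin{equation}\label{forward}
\int_0^tG\,dW=\lim_{n\to\infty}\sum_{[s,s']\in\mathcal D_n,\ s'\le t}G_sW_{s,s'} .
\end{equation}
A \emph{solution} is a path $X$ that satisfies \eqref{state} in this sense and is controlled by $W$, meaning that $X_{s,t}-\sigma(\hat X_s)W_{s,t}=O(|t-s|^{2\alpha})$ uniformly on $[0,1]$.

\begin{theorem}\label{main}
Assume (H) and \eqref{cond}. There is an event $\Omega_0$ of probability one, determined by $W$, on which the following holds. For every $\tau\in\T_\mu$ and every measurable $u:[0,1]\to U$, equation \eqref{state} has exactly one solution $X^{\tau,u}$, and $\tau\mapsto X^{\tau,u}$ is continuous from $\T_\mu$ to $C[0,1]$.

For random $\tau$ and $u$, the process $X^{\tau,u}$ is measurable. It is the It\^o solution whenever $\tau$ and $u$ are progressive for a filtration in which $W$ is a Brownian motion.
\end{theorem}

\begin{remark}
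Apply the theorem with $r=\Lambda=n$ and $\mu(h)=nh^{1/n}$ for all $n\ge2$. It then solves \eqref{state} for every random $\tau(t)\le t$ whose derivative is almost surely positive and H\"older continuous, with no deterministic bounds.
\end{remark}

We begin by approximating the delays.

\begin{lemma}\label{nets}
Let $\Sigma(\mu)<\infty$. There are a constant $C$ and numbers $\varepsilon_\nu\downarrow0$, with $C$ and $\varepsilon_0$ depending only on $\Lambda$ and an upper bound for $\Sigma(\mu)$, such that the following holds. Let $L\ge1$, and let $\mathcal S$ be a set of $C^1$ functions $\psi$ on $[0,1]$ such that $|\psi(0)|\le L$, $|\psi'|\le\Lambda$ and $\psi'$ has modulus $\mu$. Then there are maps $\pi_n:\mathcal S\to\mathcal S$, $n\ge0$, taking at most $L\exp(C2^n)$ values, such that for all $\psi\in\mathcal S$
\begin{gather}
\|\psi-\pi_n\psi\|_{L^\infty}\le C2^{-n}(n+1)^{-3/2},\label{netsup}\\
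\sum_{n\ge\nu}\Big(2^{n/2}\|\psi-\pi_n\psi\|_{L^2}^{1/2}+2^n\|\psi-\pi_n\psi\|_{L^\infty}\Big)\le\varepsilon_\nu.\label{netsum}
\end{gather}
\end{lemma}

\begin{proof}
Let $S_j\psi$ be the piecewise linear interpolation of $\psi$ with mesh $2^{-j}$. For $j\ge1$, the function $D_j\psi=S_j\psi-S_{j-1}\psi$ lies in a space $E_j$ of dimension $2^{j-1}$. The derivatives $d_j=(D_j\psi)'$ are the dyadic martingale differences of $\psi'$. Hence, for $q\in\{2,\infty\}$,
\[
\|D_j\psi\|_{L^q}\le2^{-j}\|d_j\|_{L^q},\qquad
\sum_{j>i}\|d_j\|_{L^2}^2\le\mu(2^{-i})^2,\qquad
\|d_j\|_{L^\infty}\le\Lambda\wedge\mu(2^{1-j})\le Cj^{-3/2}.
\]
The last bound uses $\mu_k\le\Sigma(\mu)^22^{-3k/2}$. H\"older's inequality gives
\begin{equation}\label{threequarters}
\sum_{2^k<j\le2^{k+1}}\|d_j\|_{L^2}^{1/2}\le2^{3k/4}\mu_k^{1/2}.
\end{equation}

Fix $n$ and attach a record to each $\psi$. First record $\psi(0)$ and $\psi(1)-\psi(0)$ to accuracy $4^{-n}$. Then, for $1\le j\le n$ and $q\in\{2,\infty\}$, record the smallest $\rho\in\{2^{-i}\Lambda:0\le i\le2n\}$ with $\|D_j\psi\|_{L^q}\le\rho$. Record also a point nearest to $D_j\psi$ in a fixed $4^{j-n}\rho$-net of the $\rho$-ball of $(E_j,\|\cdot\|_{L^q})$. This net can be chosen with at most $(3\cdot4^{n-j})^{2^j}$ points. So there are at most $L\exp(C2^n)$ records.

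Among the elements of $\mathcal S$ with a given record, choose one that minimizes $\|\psi-S_n\psi\|_{L^2}$ up to an error $4^{-n}$, and let $\pi_n$ send all of them to it. Equality of the records gives
\[
\|S_n\psi-S_n\pi_n\psi\|_{L^q}\le C4^{-n}+C\sum_{j\le n}4^{j-n}2^{-j}\|d_j\|_{L^q}.
\]
Also $\|\psi-S_n\psi\|_{L^q}\le\sum_{j>n}2^{-j}\|d_j\|_{L^q}$. For $q=\infty$, these bounds and the corresponding tail bound for $\pi_n\psi$ give \eqref{netsup}. For $q=2$, the choice of $\pi_n\psi$ gives
\[
2^n\|\psi-\pi_n\psi\|_{L^2}\le C2^{-n}+C\sum_{j\ge1}2^{-|j-n|}\|d_j\|_{L^2}.
\]
Take square roots term by term and sum over $n\ge\nu$. The left side of \eqref{netsum} is then at most $C(\nu+1)^{-1/2}+C\sum_{j>\nu/2}\|d_j\|_{L^2}^{1/2}$. By \eqref{threequarters}, this is bounded as claimed and tends to zero uniformly in $\psi$.
\end{proof}

For a square integrable matrix kernel $\kappa(s,t)$ supported in $\{s\le t\}$, let $\mathcal I(\kappa)=\sum_{i,l}\int_0^1\int_0^t\kappa_{il}(s,t)\,dW^i_s\,dW^l_t$, and let $\|\kappa\|_{\rm op}$ be the norm of the associated operator on $L^2$. We use the following form of the moment inequality of Borell and of Arcones and Gin\'e \cite{AG}, which follows from decoupling and two applications of Gaussian concentration. If $S$ is the supremum of $|\mathcal I(\kappa)|$ over a countable family, then
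\begin{equation}\label{chaos}
(ES^q)^{1/q}\le C\big(\sqrt q\,ES+q\sup\|\kappa\|_{\rm op}\big),\qquad q\ge1 .
\end{equation}
For a single kernel and $z\ge1$, it gives $|\mathcal I(\kappa)|\le C(\sqrt z\|\kappa\|_{L^2}+z\|\kappa\|_{\rm op})$ with probability at least $1-e^{-z}$.

For deterministic $\tau$, define by It\^o integration
\[
A_t(\tau)=\int_0^tW_{\tau(s)}\otimes dW_s,\qquad
\WW^\tau_{s,t}=A_t(\tau)-A_s(\tau)-W_{\tau(s)}\otimes W_{s,t}.
\]
We write $\WW^\tau_I=\WW^\tau_{s,t}$ when $I=[s,t]$. The definition gives Chen's relation
\begin{equation}\label{chen}
\WW^\tau_{s,t}=\WW^\tau_{s,s'}+\WW^\tau_{s',t}+W_{\tau(s),\tau(s')}\otimes W_{s',t}.
\end{equation}
The identity belongs to $\T_\mu$, and $\WW^{\rm id}$ is the usual iterated It\^o integral.

\begin{lemma}\label{area}
Let $\Sigma(\mu)<\infty$. Then $A$ has a version that is continuous on $[0,1]\times\T_\mu$. The variable $R=\sup_{\tau\in\T_\mu}\|\WW^\tau\|_{2\alpha}$ satisfies $ER\le C$, where $C$ depends only on $m,r,\Lambda$ and an upper bound for $\Sigma(\mu)$. Moreover, almost surely,
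\begin{equation}\label{cancel}
\lim_{n\to\infty}\ \sup_{\tau\in\T_\mu}\ \sum_{I'\in\mathcal D_{\lfloor n/2\rfloor}}\Big|\sum_{I\in\mathcal D_n,\ I\subset I'}\WW^\tau_I\Big|=0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Chaining.} Let $\tau\in\T_\mu$, and let $\tilde\tau(t)\le t$ and $|\varphi(t)|\le1$ be deterministic measurable functions on an interval $I$. For $z\ge1$, with probability at least $1-e^{-z}$,
\begin{equation}\label{increment}
\Big|\int_I\varphi\,(W_\tau-W_{\tilde\tau})\otimes dW\Big|
\le C\Big(\sqrt z\,\|\tau-\tilde\tau\|_{L^1(I)}^{1/2}+z\|\tau-\tilde\tau\|_{L^\infty(I)}\Big).
\end{equation}
Indeed, the kernel of each entry is bounded by the indicator of the region between the two graphs. With $\Delta=\|\tau-\tilde\tau\|_{L^\infty(I)}$, the sections of this region have length at most $\Delta$ in one direction. In the other direction they have length at most $2\Lambda\Delta$, because $\tau'\ge\Lambda^{-1}$. Schur's test bounds the operator norm by $\sqrt{2\Lambda}\,\Delta$.

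Fix a countable dense set $\T^0\subset\T_\mu$ and an interval $I=[s,s+h]\subset[0,1]$. Apply Lemma \ref{nets} to the functions $\tau(s+h\,\cdot)/h$, $\tau\in\T^0$, with $L=(1+r)/h$, and denote the induced maps of $\T^0$ again by $\pi_n$. This scaling multiplies both norms on the right of \eqref{increment} by $h$. Let $\Phi$ be a finite set of functions $\varphi$ as above. For every $n\ge\nu$, apply \eqref{increment} to all pairs $(\pi_{n+1}\tau,\pi_n\tau)$ and all $\varphi\in\Phi$, with $z$ replaced by $z+C2^n+C\log(\#\Phi/h)$. A union bound, telescoping and \eqref{netsum} show that, with probability at least $1-e^{-z}$,
\begin{equation}\label{chain}
\sup_{\tau\in\T^0,\ \varphi\in\Phi}\Big|\int_I\varphi\,(W_\tau-W_{\pi_\nu\tau})\otimes dW\Big|
\le Ch\,\varepsilon_\nu\Big(1+2^{-\nu}\big(z+\log(\#\Phi/h)\big)\Big).
\end{equation}
The telescoping is justified because the series converges in $L^2$ for each fixed $\tau$.

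\emph{The H\"older bound.} For $I=[s,t]\in\mathcal D_n$ and $\tau\in\T^0$,
\[
\WW^\tau_I=\WW_I^{\pi_0\tau}+\int_I(W_\tau-W_{\pi_0\tau})\otimes dW-W_{\pi_0\tau(s),\tau(s)}\otimes W_{s,t}.
\]
As $I$ and $\tau$ vary, the first term runs over at most $C4^n$ double integrals whose kernels have $L^2$ norm at most $C2^{-n}$. The second term is bounded by \eqref{chain}. By \eqref{netsup}, the third is at most $C2^{-2\alpha'n}\|W\|_{\alpha'}^2$, where $\alpha<\alpha'<1/2$. Therefore $R_n=\max_{I\in\mathcal D_n}\sup_{\T^0}|\WW_I^\tau|$ satisfies
\[
ER_n\le C(n+1)2^{-n}+C2^{-2\alpha'n}.
\]
An interval with dyadic endpoints is a union of adjacent dyadic intervals, at most two of each length. So \eqref{chen} gives, for dyadic $s<t$ and all $\tau\in\T^0$,
\begin{equation}\label{kolm}
|\WW^\tau_{s,t}|\le C\Big(\sum_n2^{2\alpha n}R_n+\|W\|_\alpha^2\Big)|t-s|^{2\alpha}.
\end{equation}
The bracket has bounded expectation.

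\emph{Continuity.} Fix a dyadic $t$ and use \eqref{chain} with $I=[0,1]$ and $\varphi=\mathbf 1_{[0,t]}$. Then $\zeta_\nu=\sup_{\T^0}|A_t(\tau)-A_t(\pi_\nu\tau)|$ tends to zero in probability. Fix $\nu$, and let $\eta>0$ be smaller than every positive distance between two of the finitely many fibres of $\pi_\nu$. For each pair of fibres at distance zero, choose one point in each, at distance at most $\eta$. Let $\zeta_{\nu,\eta}$ be the largest increment of $A_t$ over these pairs of points. Then
\[
\sup\big\{|A_t(\tau)-A_t(\tilde\tau)|:\ \tau,\tilde\tau\in\T^0,\ \|\tau-\tilde\tau\|_{L^\infty}\le\eta\big\}\le4\zeta_\nu+\zeta_{\nu,\eta},
\]
and $\zeta_{\nu,\eta}\to0$ in $L^2$ as $\eta\to0$. The left side is monotone in $\eta$, so it tends to zero almost surely. By \eqref{kolm}, $A$ is also H\"older in $t$ uniformly in $\tau$. Hence it extends continuously to $[0,1]\times\T_\mu$. The extension is a version, by the It\^o isometry, and it satisfies \eqref{kolm}.

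\emph{Proof of \eqref{cancel}.} Let $\underline t=2^{-n}\lfloor2^nt\rfloor$, and let $\Phi$ consist of the functions with values $\pm1$ that are constant on the intervals of $\mathcal D_{\lfloor n/2\rfloor}$. Arguing entry by entry, it suffices to bound $\int_0^1\varphi(t)(W_{\tau(t)}-W_{\tau(\underline t)})\otimes dW_t$ uniformly in $\varphi\in\Phi$ and $\tau\in\T^0$. Take $\nu=n-\lceil\frac14\log_2n\rceil$, so that $\log\#\Phi\le2^\nu$ for large $n$. With $\bar\tau=\pi_\nu\tau$, write
\[
W_{\tau(t)}-W_{\tau(\underline t)}
=\big(W_{\tau(t)}-W_{\bar\tau(t)}\big)+\big(W_{\bar\tau(t)}-W_{\bar\tau(\underline t)}\big)+\big(W_{\bar\tau(\underline t)}-W_{\tau(\underline t)}\big).
\]
By \eqref{chain}, the first part contributes at most $C\varepsilon_\nu$. By \eqref{increment} and a union bound over $(\bar\tau,\varphi)$, the second contributes at most $C2^{(\nu-n)/2}$. Each bound fails with probability at most $\exp(-2^\nu)$, which is summable in $n$.

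The third part gives a finite sum. Almost surely $\sum_{[s,t]\in\mathcal D_n}|W_{s,t}|=O(2^{n/2})$. By \eqref{netsup} and L\'evy's modulus of continuity, $|W_{\bar\tau}-W_\tau|=O(2^{-\nu/2}\nu^{-1/4})$ uniformly. So this contribution is $O(2^{(n-\nu)/2}\nu^{-1/4})=O(n^{-1/8})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

Let $\Omega_0$ be the event on which $A$ is continuous, $\|W\|_\alpha+R<\infty$ and \eqref{cancel} holds. We now fix a point of $\Omega_0$ and any $\tau\in\T_\mu$.

A pair $(Y,Y')$ is \emph{controlled by $W$} if $\|Y'\|_\alpha$ and $\|Y^\sharp\|_{2\alpha}$ are finite, where $Y^\sharp_{s,t}=Y_{s,t}-Y'_sW_{s,t}$. Pairs controlled by $\hat W$ are defined in the same way. Put $\WW=(\WW^{\rm id},\WW^\tau)$.

\begin{lemma}\label{riemann}
If $(G,G')$ is controlled by $\hat W$, then the limit \eqref{forward} exists uniformly in $t$. For $I=[s,t]$,
\begin{equation}\label{sewing}
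\Big|\int_s^tG\,dW-G_sW_{s,t}-G'_s\WW_{s,t}\Big|
\le C\big(\|G^\sharp\|_{2\alpha;I}\|W\|_{\alpha;I}+\|G'\|_{\alpha;I}\|\WW\|_{2\alpha;I}\big)|t-s|^{3\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi_{s,t}=G_sW_{s,t}+G_s'\WW_{s,t}$. By \eqref{chen},
\[
\Xi_{s,t}-\Xi_{s,s'}-\Xi_{s',t}=-G^\sharp_{s,s'}W_{s',t}-G'_{s,s'}\WW_{s',t}.
\]
Since $3\alpha>1$, the sewing lemma \cite[Lemma 4.2]{FH} shows that the Riemann sums of $\Xi$ converge uniformly to a limit satisfying \eqref{sewing}.

It remains to show that the sums of $G'_s\WW_{s,s'}$ over $[s,s']\in\mathcal D_n$, $s'\le t$, tend to zero. Replace $G'$ on each interval of $\mathcal D_{\lfloor n/2\rfloor}$ by its value at the left endpoint. The error is $O(2^{n(1-5\alpha/2)})$. The last, incomplete interval contributes $O(2^{n(1/2-2\alpha)})$. Both exponents are negative, and the remaining sum tends to zero by \eqref{cancel}.
\end{proof}

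We shall use the following consequence of \eqref{sewing}. Suppose that $\tau_n\to\tau$, $G_n\to G$ and $G_n'\to G'$ uniformly, with $\|G_n'\|_\alpha+\|G_n^\sharp\|_{2\alpha}$ bounded. Then $\int G_n\,dW\to\int G\,dW$. Indeed, the sums of $\Xi$ approximate the integrals uniformly in $n$, and they converge for each fixed partition.

Fix an integer $N\ge1$. Put $\delta=1/N$, $I_k=[(k-1)\delta,k\delta]$ and
\[
\varrho=\delta+\delta^\alpha\|W\|_\alpha+\delta^{2\alpha}R,\qquad
\varrho_k=\delta+\delta^\alpha\|W\|_{\alpha;I_k}+\delta^{2\alpha}\sup_{\tau\in\T_\mu}\|\WW^\tau\|_{2\alpha;I_k}\le\varrho .
\]
We take $N$ so large that $\varrho\le1$. Let $|Y|_k=\sup_{t\le k\delta}|Y_t|$. With suprema over $0\le s<t\le k\delta$, $t-s\le\delta$, let
\begin{gather*}
[Y]_k=\sup\frac{\delta^\alpha|Y_{s,t}|}{(t-s)^\alpha},\qquad
[Y^\sharp]_k=\sup\frac{\delta^{2\alpha}|Y^\sharp_{s,t}|}{(t-s)^{2\alpha}},\\
\langle Y\rangle_k=|Y'|_k+[Y']_k+[Y^\sharp]_k,\qquad \nn{Y}_k=|Y|_k+[Y]_k+\langle Y\rangle_k .
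\end{gather*}
The constants $C$ below do not depend on $N$, $\tau$ or the sample point.

If $Y$ is controlled by $W$, then $\hat Y$ is controlled by $\hat W$ with derivative ${\rm diag}(Y',Y'\circ\tau)$. Passing from $Y$ to $\hat Y$ increases each of $|\cdot|_k$, $[\cdot]_k$ and $\langle\cdot\rangle_k$ by at most a constant factor. To see this, use $\tau(t)\le t$, cut $[\tau(s),\tau(t)]$ into $\lceil\Lambda\rceil$ equal parts, and use $Y^\sharp_{s,t}=Y^\sharp_{s,s'}+Y^\sharp_{s',t}+Y'_{s,s'}W_{s',t}$. Taylor's formula and the product rule now give
\begin{equation}\label{comp}
\nn{F(\hat Y)}_k\le C_F(1+\langle Y\rangle_k)^2,\qquad \nn{Q\hat Y}_k\le C\nn{Q}_k\nn{Y}_k
\end{equation}
for $F\in C_b^2$ and $Q$ controlled by $\hat W$. If $Z=\int_0^\cdot\beta\,dt+\int_0^\cdot G\,dW$ and $Z'=G$, then \eqref{sewing} gives
\begin{equation}\label{integ}
[Z]_k+[Z^\sharp]_k\le C\varrho\big(|\beta|_k+\nn{G}_k\big),\qquad
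|Z|_k\le C\sum_{j\le k}\varrho_j\big(|\beta|_j+\nn{G}_j\big).
\end{equation}

\begin{lemma}\label{linear}
For every $M$ there are $\varrho_0\in(0,1]$ and $C$ such that the following holds when $\varrho\le\varrho_0$. Consider the operators
\[
\mathcal LY=\Big(\int_0^\cdot B\hat Y\,dt+\int_0^\cdot Q\hat Y\,dW,\ \ Q\hat Y\Big),\qquad |B|_N\le M,\quad \nn{Q}_N\le M,
\]
on pairs controlled by $W$, where $B$ is measurable and $Q$ is controlled by $\hat W$. The product of any two of them has norm at most $1/2$ for $\nn{Y}_*=\max_k2^{-k}\nn{Y}_k$. For bounded measurable $\beta$, the equation $V=\mathcal LV+(\int_0^\cdot\beta\,dt,0)$ has a unique solution, and
\begin{equation}\label{growth}
\nn{V}_N\le\mathcal K\|\beta\|_{L^\infty},\qquad \mathcal K=C\exp\Big(C\sum_{k=1}^N\varrho_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\mathcal LY$. By \eqref{comp} and \eqref{integ},
\begin{equation}\label{three}
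[Z]_k+[Z^\sharp]_k\le C\varrho\nn{Y}_k,\qquad
|Z|_k\le C\sum_{j\le k}\varrho_j\nn{Y}_j,\qquad
|Z'|_k+[Z']_k\le C\big(|Y|_k+[Y]_k\big).
\end{equation}
Thus $\nn{Z}_*\le C\nn{Y}_*$ and $\max_k2^{-k}(|Z|_k+[Z]_k)\le C\varrho\nn{Y}_*$. Applying \eqref{three} to a second operator $\tilde{\mathcal L}$ gives $\nn{\tilde{\mathcal L}Z}_*\le C\varrho\nn{Y}_*$. This proves the first claim, and the Neumann series gives the unique solution $V$.

Let $|\beta|\le1$. The first and third bounds in \eqref{three} give $\nn{V}_k\le C|V|_k+C\varrho(1+\nn{V}_k)$, so $\nn{V}_k\le C(1+|V|_k)$ when $\varrho_0$ is small. The second bound then gives $|V|_k\le1+C\sum_{j\le k}\varrho_j(1+|V|_j)$. Absorbing the term $j=k$ and using the discrete Gronwall inequality, we obtain \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Existence.} Write $\hat u=(u,u\circ\tau)$. Start from $Y^0=(x_0,0)$ and set
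\[
Y^{n+1}=\Big(x_0+\int_0^\cdot b(t,\hat Y^n,\hat u)\,dt+\int_0^\cdot\sigma(\hat Y^n)\,dW,\ \ \sigma(\hat Y^n)\Big).
\]
If $[Y^n]_N\le1$, then $|\sigma(\hat Y^n)|_N+[\sigma(\hat Y^n)]_N\le C_0$, where $C_0$ depends only on $\sigma$ and $\Lambda$. By \eqref{comp} and \eqref{integ}, the bounds
\begin{equation}\label{ball}
[Y]_N\le1,\qquad\langle Y\rangle_N\le C_0+1
\end{equation}
therefore pass from $Y^n$ to $Y^{n+1}$ once $\varrho$ is below a deterministic constant.

If $Y$ and $Z$ satisfy \eqref{ball}, then, as controlled pairs,
\begin{equation}\label{meanvalue}
\sigma(\hat Y)-\sigma(\hat Z)=Q(\hat Y-\hat Z),\qquad Q=\int_0^1\nabla\sigma\big(\hat Z+\xi(\hat Y-\hat Z)\big)d\xi .
\end{equation}
By \eqref{comp}, $\nn{Q}_N\le M$ for a deterministic $M$. Enlarging $M$, the difference of the drifts has the same form with $|B|_N\le M$. From now on, $\varrho_0$ is small enough both for \eqref{ball} and for Lemma \ref{linear} with this $M$, and $\varrho\le\varrho_0$. Each difference $Y^{n+2}-Y^{n+1}$ is the image of the preceding one under an operator of that lemma. So the iterates converge, and their limit $X$ is a solution satisfying \eqref{ball}.

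\emph{Uniqueness.} Any two solutions, with derivatives $X'=\sigma(\hat X)$, satisfy \eqref{ball} when $N$ is large. Their difference $D$ satisfies $D=\mathcal LD=\mathcal L^2D$, so $D=0$.

\emph{Continuity.} Let $\tau_n\to\tau$. The bounds \eqref{ball} hold with the same $N$ for all $n$, so the solutions and their derivatives are uniformly convergent along subsequences. Also $u\circ\tau_n\to u\circ\tau$ in measure, by Lusin's theorem and $\tau_n'\ge\Lambda^{-1}$. By the observation after Lemma \ref{riemann}, every limit is a solution for $\tau$. Uniqueness gives $X^{\tau_n,u}\to X^{\tau,u}$.

\emph{Consistency.} The iterates are limits of sums \eqref{forward} and Lebesgue integrals. Hence they are measurable for random $(\tau,u)$, and adapted when $(\tau,u)$ is progressive. In the latter case $\sigma(\hat X)$ is continuous and adapted, so the sums \eqref{forward} converge in probability to its It\^o integral.
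\end{proof}

We record a consequence of \eqref{sewing} and \eqref{ball}. There is $C_1$, depending only on the coefficients, $\Lambda$ and an upper bound for $\|W\|_\alpha+R$, such that $\|X\|_\alpha+\|X'\|_\alpha\le C_1$ and
\begin{equation}\label{davie}
\Big|X_{s,t}-\int_s^tb\,dt'-\sigma(\hat X_s)W_{s,t}-\sigma_x(\hat X_s)X'_s\WW^{\rm id}_{s,t}-\sigma_y(\hat X_s)X'_{\tau(s)}\WW^\tau_{s,t}\Big|\le C_1|t-s|^{3\alpha}.
\end{equation}

\section{Necessity of the condition}

In this section the control is the constant $u^\circ$, and $X^\tau$ is the It\^o solution for a deterministic $\tau$. For a random delay with countably many values, $X^\tau$ and $A(\tau)$ are defined without ambiguity by substitution. Fix $\lambda\in(\Lambda^{-1},1)$ and put $\tau_*(t)=\lambda t$. The tensor $\sigma_y\sigma$ has entries $(\sigma_y\sigma)^p_{il}=\sum_q(\partial_{y_q}\sigma_{pl})\sigma_{qi}$. Matrices carry the Euclidean inner product, denoted by $a:a'$.

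\begin{theorem}\label{sharp}
Assume that \eqref{cond} fails.

(a) For any $i,l\le m$, equal or not, put $F_n(\tau)=\sum_{[s,t]\in\mathcal D_n}W^i_{\tau(s)}W^l_{s,t}$. There are a $\T_\mu$-valued random delay $\tau$ and a deterministic subsequence along which $F_n(\tau)\to+\infty$ almost surely.

(b) Assume (H) and $(\sigma_y\sigma)(x_0,x_0)\ne0$. There are random delays $\tau_n$, each taking finitely many values in $\T_\mu\cap C^\infty$, such that $\tau_n\to\tau_*$ in $C^1$ uniformly on $\Omega$, but $X^{\tau_n}$ does not converge to $X^{\tau_*}$ in probability in $C[0,1]$. In particular, $(X^\tau)_{\tau\in\T_\mu}$ has no continuous version.
\end{theorem}

Both parts rest on the following construction.

\begin{lemma}\label{greedy}
Let $\Sigma(\mu)=\infty$. Let $\tau_0\in\T_{(1-16\eta)\mu}$ for some $\eta\in(0,1/16)$, with $\Lambda^{-1}<\tau_0'<\Lambda$. Let $K$ be a dyadic interval on which $0<\tau_0<\min K$. Fix a matrix $a$ with $|a|=1$ and a number $M>0$. For all large $n$, there is a random function $\psi_n$ taking finitely many values in $C_c^\infty({\rm int}\,K)$ such that:
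\begin{enumerate}
\item[(i)] $\tau_0+\psi_n\in\T_\mu$ and $\|\psi_n'\|_{L^\infty}\le\mu_{n+1}$;
\item[(ii)] $\psi_n'$ has a deterministic modulus $\tilde\mu^{n}$ with $\Sigma(\tilde\mu^{n})\le CM$;
\item[(iii)] $P\big(a:(A_1(\tau_0+\psi_n)-A_1(\tau_0))\ge cM|K|\big)\to1$ as $n\to\infty$.
\end{enumerate}
The constants $c,C>0$ are absolute.
\end{lemma}

\begin{proof}
\emph{Amplitudes.} Put $c_k=\mu_{k+1}-\mu_{k+2}$. Since $\mu_{k+1}^{1/2}\le\sum_{l\ge k}c_l^{1/2}$, the series $\sum_k2^{3k/4}c_k^{1/2}$ diverges. Let $n\ge4$ satisfy $2^{-2^n}\le|K|$. Choose a finitely supported sequence $(\gamma_k)_{k\ge n}$ with
\[
0\le\gamma_k\le\eta c_k,\qquad\sum_k2^{3k/4}\gamma_k^{1/2}=M,
\]
and put $s_k=\frac14\gamma_k2^{-k/2}$. Indices with $\gamma_k=0$ are skipped. \emph{Block $k$} consists of the $2^k/16$ multiples $j$ of $16$ in $(2^k,2^{k+1}]$, which we call levels. Fix a nonzero $\phi\ge0$ in $C_c^\infty(0,1)$ with $|\phi'|,|\phi''|\le1$. For $I=[s,t]$, put $\phi_I=|I|\,\phi((\cdot-s)/|I|)$.

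\emph{Admissible perturbations.} We go through the levels in increasing order. At level $j$ of block $k$, we add $s_k\phi_I$ for some of the $N_j=2^j|K|$ intervals $I\in\mathcal D_j$ contained in $K$. Let $w$ be the sum of the terms added at earlier levels of the same block. We may use $I$ only if it is \emph{active}, meaning that $\sup_I|w'|\le\gamma_k-s_k$. A list of choices obeying this rule is called admissible.

For every admissible list, at least half of the intervals are active. Indeed, let $w_i$ be the contribution of level $i$ to $w$. Then $|w_i'|\le s_k$, $|w_i''|\le s_k2^i$, and $w_i'$ has mean zero on each interval of $\mathcal D_i$. Hence $|\int w_i'w_{i'}'|\le s_k^22^{-|i-i'|}|K|$, and
\[
\int_K|w'|^2\le2s_k^2\,\frac{2^k}{16}|K|=\frac{\gamma_k^2|K|}{128}.
\]
The oscillation of $w'$ on $I$ is at most $s_k$. So $|w'|\ge\gamma_k/2$ throughout each inactive interval, and these intervals have total length at most $|K|/32$.

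At any stage, the contribution of block $k$ has first derivative bounded by $\gamma_k$ and second derivative bounded by $2s_k2^{2^{k+1}}$. The derivative of every admissible perturbation $\psi$ therefore has the modulus
\[
\tilde\mu^n(h)=2\sum_k\gamma_k\min\big(1,\,2^{-k/2}2^{2^{k+1}}h\big).
\]
The terms with $2^{-2^{k+1}}\le h$ add up to at most $2\eta\mu(h)$, by telescoping. For the other terms, subadditivity gives $\gamma_k\le\eta\mu_{k+1}\le2\eta\mu(h)2^{-2^{k+1}}/h$, so they add up to at most $14\eta\mu(h)$. Thus $\tilde\mu^n\le16\eta\mu$. Also $|\psi'|\le\sum_k\gamma_k\le\mu_{n+1}$. For large $n$, the derivative of $\tau_0+\psi$ stays in $[\Lambda^{-1},\Lambda]$, and $\tau_0+\psi$ maps $K$ onto $\tau_0(K)$. This proves (i) for every admissible list. Moreover,
\[
\tilde\mu^n\big(2^{-2^l}\big)\le2\sum_{k\ge l-1}\gamma_k+2\cdot2^{-2^{l-1}}\sum_{k\le l-2}\gamma_k .
\]
Taking square roots term by term and summing with the weights $2^{3l/4}$ proves (ii).

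\emph{Choice of the intervals.} Fix a level $j$ of block $k$ and a deterministic admissible list for all earlier levels. Let $\tau$ be the resulting delay. For each active $I$, put
\[
G_I=a:\int_I\big(W_{\tau+s_k\phi_I}-W_\tau\big)\otimes dW .
\]
Both delays map $I$ onto $\tau(I)$. So $G_I$ depends only on the increments of $W$ on $I$ and on $\tau(I)$. Since $\tau(K)$ lies to the left of $K$, these variables are independent. We have $EG_I^2=s_k4^{-j}\|\phi\|_{L^1}$. Given the increments on $\tau(K)$, the variable $G_I$ is centered Gaussian, and its conditional variance is an integral of squares of centered Gaussian variables. Hence $G_I$ is symmetric and $EG_I^4\le9(EG_I^2)^2$. By the Paley--Zygmund inequality,
\[
P\big(G_I\ge\tfrac12(EG_I^2)^{1/2}\big)\ge\tfrac1{32}.
\]
By Chernoff's bound, this event occurs for at least $N_j/128$ active intervals, except with probability at most $\exp(-N_j/512)$. In that case
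\begin{equation}\label{gain}
\sum_{I\ {\rm active}}G_I^+\ge c|K|\sqrt{s_k}.
\end{equation}

Consecutive levels differ by at least $16$, so the earlier levels contain at most $2^{-15}N_j$ intervals in all. There are thus at most $\exp(N_j/1024)$ lists. Consequently \eqref{gain} holds at all levels and for \emph{all} admissible lists, except with probability at most $\sum_{j>2^n}\exp(-2^j|K|/1024)$. This tends to zero.

Now define $\psi_n$ by using, at each level, exactly the active intervals with $G_I>0$. Each level increases $a:A_1$ by the left side of \eqref{gain}. On the event just described, the total increase is at least
\[
c|K|\sum_k\frac{2^k}{16}\sqrt{s_k}=\frac{c|K|}{32}\sum_k2^{3k/4}\gamma_k^{1/2}=\frac{cM|K|}{32}.
\]
This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Let $O$ be a nonempty relatively open subset of $\T^+=\{\tau\in\T_\mu:\tau(1)>0\}$. Take $\tau\in O$. For small $\eta$, the delay $\tau_0=(1-16\eta)\tau+16\eta\tau_*$ lies in $O$. It satisfies the assumptions of Lemma \ref{greedy} with a short dyadic interval $K$ ending at $1$. Apply the lemma for all integers $M$ and all $O$ in a countable base. We obtain a countable set $\T^1$ such that, almost surely, $A_1^{il}$ is unbounded above on $\T^1\cap O$ for every such $O$. Also $F_n(\tau)\to A_1^{il}(\tau)$ almost surely for each $\tau\in\T^1$, because the mean square error is $O(2^{-n})$.

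We construct nested random closed balls $B_M$ of $\T_\mu$, with centers in $\T^1$ and positive rational radii, starting from a fixed $B_0\subset\T^+$. Given $B_{M-1}$, let $\tau_M$ be the first element of $\T^1$ in its interior with $A_1^{il}(\tau_M)>M$. Choose a deterministic $n_M>n_{M-1}$ such that
\[
P\big(F_{n_M}(\tau_M)>M\big)\ge1-2^{-M}.
\]
Let $B_M\subset B_{M-1}$ be the first ball centered at $\tau_M$, of radius at most $1/M$, on which the continuous function $F_{n_M}$ oscillates by at most $1$. These choices are measurable. The balls intersect in a single random delay $\tau$. By the Borel--Cantelli lemma, almost surely $F_{n_M}(\tau)\ge M-1$ for all large $M$.

(b) Choose $p$ such that $a=(\sigma_y\sigma)^p(x_0,x_0)\ne0$, and an integer $L$ with $\lambda(L+1)<L$. For a small power $h$ of $1/2$, let $K=[s,t]=[Lh,(L+1)h]$. Apply Lemma \ref{greedy} to $\tau_*$, $K$, $a/|a|$ and $M=1$, and put $\tau_n=\tau_*+\psi_n$.

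The delay $\tau_*$ and all values of $\tau_n$ belong to $\T_{\tilde\mu^n}$, and $\Sigma(\tilde\mu^n)\le C$. So Section 2 applies to this class. By Lemma \ref{area} and Markov's inequality, its variable $\|W\|_\alpha+R$ is bounded by a constant independent of $n$ and $h$ on an event of probability at least $1/2$. On this event, \eqref{davie} holds for $\tau_n$ and $\tau_*$ with a constant independent of $n$ and $h$. Since $s=Lh$, the $p$-th component of its last term is $a:\WW^\tau_K+O(h^{3\alpha})$, again uniformly.

Suppose that $X^{\tau_n}\to X^{\tau_*}$ in probability, and subtract the two expansions. The differences of all other terms on the left of \eqref{davie} tend to zero in probability. Since $\tau_n=\tau_*$ outside the interior of $K$, we have $\WW_K^{\tau_n}-\WW_K^{\tau_*}=A_1(\tau_n)-A_1(\tau_*)$. Lemma \ref{greedy}(iii) now gives $c|a|h\le Ch^{3\alpha}$, with $C$ independent of $h$. As $3\alpha>1$, this is false for small $h$. Fixing such an $h$ gives the required sequence.

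Finally, the $\tau_n$ take only countably many values in all. A continuous version would therefore give $X^{\tau_n}\to X^{\tau_*}$ almost surely, so none exists.
\end{proof}

\section{The maximum principle}

Assume (H) and \eqref{cond}. Let $\tau$ be any $\T_\mu$-valued random variable, and let $\theta=\tau^{-1}$. Let $(\mathcal G_t)$ be any filtration satisfying the usual conditions, for instance the augmented filtration of $(W,\tau)$. We do not require $W$ to be a semimartingale in it. The set $\mathbb U$ of admissible controls consists of the $U$-valued $(\mathcal G_t)$-progressive processes. By Theorem \ref{main}, the cost \eqref{cost} is defined on $\mathbb U$.

Let $u^*\in\mathbb U$ have the state $X^*$. A star on a coefficient means evaluation along this pair. For bounded measurable $\beta:[0,1]\to\R^d$, let $V^\beta$ be the solution, given by Lemma \ref{linear}, of
\[
dV_t=\big(b_x^*(t)V_t+b_y^*(t)V_{\tau(t)}+\beta_t\big)dt+\big(\sigma_x^*(t)V_t+\sigma_y^*(t)V_{\tau(t)}\big)dW_t,\qquad V_t=0\ \ (t\le0).
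\]
The \emph{adjoint process} $p$ is defined, path by path, by requiring that for all such $\beta$
\begin{equation}\label{adjoint}
\int_0^1p_t\cdot\beta_t\,dt=g_x(X^*_1)V_1^\beta+\int_0^1\big(f_x^*(t)V_t^\beta+f_y^*(t)V^\beta_{\tau(t)}\big)dt .
\end{equation}
The Hamiltonian is $H(t,x,y,u,v,p)=p\cdot b(t,x,y,u,v)+f(t,x,y,u,v)$.

\begin{theorem}\label{mp}
Under these assumptions, \eqref{adjoint} has a unique solution $p$, and $E(\int_0^1|p_t|dt)^q<\infty$ for every $q\ge1$. If $u^*$ minimizes $J$ over $\mathbb U$, then, for almost every $t$, almost surely,
\begin{equation}\label{vi}
E\Big[H_u^*(t)+H_v^*(\theta(t))\,\theta'(t)\mathbf 1_{\{t\le\tau(1)\}}\ \Big|\ \mathcal G_t\Big]\cdot(w-u_t^*)\ge0\qquad\text{for all }w\in U .
\end{equation}
\end{theorem}

\begin{remark}
Equation \eqref{adjoint} defines the adjoint by transposition, in the spirit of L\"u and Zhang \cite{LZ}. Suppose that $\tau$ is deterministic and $(\mathcal G_t)$ is the Brownian filtration. By It\^o's formula, the first component of a square integrable solution of the adjoint ABSDE of \cite{LH} satisfies the expectation of \eqref{adjoint} for all bounded progressive $\beta$. It is therefore $E[p_t|\mathcal G_t]$, and \eqref{vi} becomes the usual condition.
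\end{remark}

The crude bound $\sum_k\varrho_k\le N$ does not give integrability of the constant in \eqref{growth}, because $N$ is of order $\|W\|_\alpha^{1/\alpha}+R^{1/(2\alpha)}$ and $1/\alpha>2$. The next lemma supplies it.

\begin{lemma}\label{moments}
Let $N$ be the least integer for which $\varrho\le\varrho_0$. Then the variable $\mathcal K$ in \eqref{growth} has finite moments of all orders.
\end{lemma}

\begin{proof}
By \eqref{chaos} and Lemma \ref{area}, $Ee^{cR}<\infty$ for some $c>0$. By Fernique's theorem, $\|W\|_\alpha$ has Gaussian tails. Hence
\begin{equation}\label{tailN}
P(N\ge n)\le C\exp(-cn^{2\alpha}).
\end{equation}

Fix $q\ge1$, and let $\varrho_k^{(n)}$ be the variables $\varrho_k$ for the deterministic step $\delta=1/n$. The terms $\delta^\alpha\|W\|_{\alpha;I_k}$ are independent copies of $\delta^{1/2}\|W\|_\alpha$. By Jensen's inequality, the exponential moment of order $q$ of their sum is at most $\exp(C_qn^{1/2})$.

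The variable $S=\sum_k\delta^{2\alpha}\sup_\tau\|\WW^\tau\|_{2\alpha;I_k}$ is a countable supremum of double integrals, and $ES\le Cn^{1-2\alpha}$. Each of these integrals is specified by a delay $\tau_k$, an interval $J_k\subset I_k$ and a unit matrix for every $k$. Tested on unit vectors $e,e'$ of $L^2$, its kernel gives at most
\[
\sum_k\frac{\delta^{2\alpha}}{|J_k|^{2\alpha}}\int_{\tau_k(J_k)\cap[0,1]}|e|\int_{J_k}|e'|
\le\sqrt\Lambda\,\delta\sum_k\|e'\|_{L^2(I_k)}\le\sqrt{\Lambda/n}.
\]
So \eqref{chaos} gives $Ee^{qS}\le C\exp(C_qn^{2-4\alpha})$ for all $n\ge n_0(q)$. Since $2-4\alpha<1/2$, the Cauchy--Schwarz inequality gives
\[
E\exp\Big(q\sum_k\varrho_k^{(n)}\Big)\le\exp(C_qn^{1/2})
\]
for all large $n$. Now split the expectation of $\exp(q\sum_k\varrho_k)$ according to the value $n$ of $N$. Each term is finite, because $\sum_k\varrho_k\le N$. By \eqref{tailN} and the Cauchy--Schwarz inequality, the terms with large $n$ are at most $C\exp(C_qn^{1/2}-cn^{8/9})$. These are summable.
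\end{proof}

\begin{proof}[Proof of Theorem \ref{mp}]
Take $N$ as in Lemma \ref{moments}, and let $\ell(\beta)$ be the right side of \eqref{adjoint}. By \eqref{growth}, $|\ell(\beta)|\le C\mathcal K\|\beta\|_{L^\infty}$. Suppose that $\beta_n\to0$ boundedly and almost everywhere. The pairs $V^{\beta_n}$ are bounded in $\nn{\cdot}_N$, and every uniform limit of a subsequence solves the homogeneous equation. Hence $\ell(\beta_n)\to0$. By the Radon--Nikodym theorem, $\ell$ is represented by a unique $p\in L^1$, and $\|p\|_{L^1}\le C\mathcal K$. The averages of $p$ over dyadic intervals are random variables, and their limit is a jointly measurable version. Lemma \ref{moments} gives the moments.

Let $u\in\mathbb U$, $z=u-u^*$ and $u^\epsilon=u^*+\epsilon z$, where $0<\epsilon\le1$. Let $X^\epsilon$ be the state for $u^\epsilon$. By \eqref{meanvalue} and its analogue for $b$, the quotient $V^\epsilon=(X^\epsilon-X^*)/\epsilon$ solves an equation of Lemma \ref{linear} whose forcing is bounded by a deterministic constant. Thus $\nn{V^\epsilon}_N\le C\mathcal K$, and in particular $X^\epsilon\to X^*$ in $\nn{\cdot}_N$. The coefficient $Q$ of this equation and its derivative converge uniformly. The coefficient $B$ and the forcing converge boundedly and pointwise. By compactness and uniqueness, $V^\epsilon\to V^\beta$ uniformly, where
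\[
\beta_t=b_u^*(t)z_t+b_v^*(t)z_{\tau(t)} .
\]
Since $E\mathcal K<\infty$, dominated convergence and \eqref{adjoint} give
\begin{align*}
\lim_{\epsilon\downarrow0}\frac{J(u^\epsilon)-J(u^*)}{\epsilon}
&=E\Big[\ell(\beta)+\int_0^1\big(f_u^*(t)z_t+f_v^*(t)z_{\tau(t)}\big)dt\Big]\\
&=E\int_0^1\big(H_u^*(t)\cdot z_t+H_v^*(t)\cdot z_{\tau(t)}\big)dt
=E\int_0^1\Gamma_t\cdot z_t\,dt .
\end{align*}
Here $\Gamma$ is a progressive version of the conditional expectation in \eqref{vi}. In the last step we changed variables, using $\tau(0)\le0$ and $z_t=0$ for $t<0$.

If $u^*$ is optimal, this limit is nonnegative. For $w\in U$, choose $u_t=w$ on the set where $\Gamma_t\cdot(w-u_t^*)<0$, and $u_t=u_t^*$ elsewhere. It follows that this set is $dt\otimes P$-null. Letting $w$ run over a countable dense subset of $U$ proves \eqref{vi}.
\end{proof}

\section{Linear quadratic case}

The threshold is already visible in the value of a simple linear quadratic problem. Let $m=1$, and consider
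\begin{equation}\label{lq}
dY_t=dW_t,\qquad dZ_t=u_t\,dt+Y_{\tau(t)}\,dW_t,\qquad Y_t=Z_t=0\ \ (t\le0),
\end{equation}
with the cost function
\[
J_\tau(u)=\frac12E\Big[\int_0^1u_t^2\,dt+Z_1^2\Big].
\]
The controls are the real square integrable $(\mathcal G_t)$-progressive processes. These coefficients are unbounded, so we argue directly from $Z_1=\int_0^1u_t\,dt+A_1(\tau)$. This expression is defined for every finitely valued random delay, and under \eqref{cond} for every $\T_\mu$-valued one. If $\tau$ is independent of $W$, then $J_\tau(0)\le1/4$, whatever its regularity.

\begin{theorem}
(a) Assume \eqref{cond}. Let $\tau$ be any $\T_\mu$-valued random delay, and let $M_t=E[A_1(\tau)|\mathcal G_t]$, taken right continuous. The unique optimal control for \eqref{lq} is
\[
u_t^*=-\frac12M_0-\int_{(0,t]}\frac{dM_s}{2-s}.
\]

(b) For every modulus $\mu$ and every filtration $(\mathcal G_t)$, the supremum of $\inf_uJ_\tau(u)$ over the finitely valued random delays in $\T_\mu$ is finite if and only if \eqref{cond} holds.
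\end{theorem}

\begin{proof}
(a) We have $|A_1(\tau)|=|\WW^\tau_{0,1}|\le R$, and $R\in L^2$ by \eqref{chaos}. So $u^*$ is admissible. The stochastic Fubini theorem gives
\[
E[Z_1^*|\mathcal G_t]=M_t-\frac12M_0-\int_{(0,t]}\frac{1-s}{2-s}\,dM_s=-u_t^* .
\]
This is the form that \eqref{vi} takes here, since the second component of the adjoint process is $Z_1^*$. For any control $u=u^*+z$, the linear term $E\int_0^1(u_t^*+Z_1^*)z_t\,dt$ therefore vanishes, and
\[
J_\tau(u)-J_\tau(u^*)=\frac12E\Big[\int_0^1z_t^2\,dt+\Big(\int_0^1z_t\,dt\Big)^2\Big].
\]
This proves optimality and uniqueness.

(b) We have $\int_0^1u_t^2\,dt\ge(\int_0^1u_t\,dt)^2$ and $y^2+(y+A)^2\ge A^2/2$. Comparing also with $u=0$, we obtain
\[
\tfrac14EA_1(\tau)^2\le\inf_uJ_\tau(u)\le\tfrac12EA_1(\tau)^2 .
\]
Under \eqref{cond}, the right side is at most $\frac12ER^2<\infty$. If \eqref{cond} fails, apply Lemma \ref{greedy} to $\tau_*$ with a fixed interval $K$. For every $M$, it gives a finitely valued delay with $A_1(\tau)\ge A_1(\tau_*)+cM|K|$ on an event of probability at least $1/2$. Hence the left side is unbounded.
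\end{proof}

\end{document}
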